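# A SHORT PROOF OF CONVERGENCE FOR MURPHY'S COLUMN GENERATION ALGORITHM

Claude

*Autonomous unpublished manuscript*

## Abstract

Murphy's algorithm for convex programming obtains columns from a penalty function and keeps a bounded number of them in a linear program. We give a short proof that every limit point of its trial solutions is optimal. The assumptions are Murphy's: a strictly feasible starting point, a compact set containing the feasible region, and a convergent penalty method whose subproblems have solutions. The proof combines the current solution, the new column and the initial column in the proportions $1:t:t^2$. It needs no duality, no limiting linear programs and no theorem on the continuity of linear programs.

---

Consider the nonlinear program (NLP)

$$\text{maximize } f(x) \tag{1}$$

subject to

$$g_i(x)\le 0 \quad\text{for } i=1,\dots,m, \tag{2}$$

with $f$ concave and each $g_i$ convex. These functions are finite on $\mathbb R^n$, and hence continuous. Assume that a compact set $X$ contains the feasible region, and that a point $x^0$ satisfies $g_i(x^0)<0$ for all $i$. Write $x^*$ for an optimal solution and $f^*$ for its value.

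Murphy [7] joined the restricted master of Generalized Programming [2] to a penalty subproblem containing only the constraints that are nearly binding in the master. His main result, Theorem 3 of [7], says that the trial solutions converge along a suitable subsequence to a solution of NLP, even though columns are dropped. We prove this directly, for every convergent subsequence, by writing down one feasible solution of the next master. We first state the algorithm, then comment on earlier work and on the penalty functions, and finally give the proof. The proof can be read immediately after the statement of the algorithm.

## Statement of the Algorithm

Fix $\epsilon>0$. The columns at iteration $k$ come from a finite set $S_k\subset X$, starting with $S_0=\{x^0\}$. The restricted master (RM) is

$$\text{maximize } \sum_{x\in S_k} f(x)\,w(x) \tag{3}$$

subject to

$$\sum_{x\in S_k} g_i(x)\,w(x)\le 0\quad\text{for } i=1,\dots,m, \tag{4}$$

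$$\sum_{x\in S_k} w(x)=1,\qquad w\ge 0. \tag{5}$$

Take a basic optimal solution $W^k$, with value $v_k$. Its trial solution and its row values are

$$x_k=\sum_{x\in S_k} x\,W^k(x),\qquad a_i^k=\sum_{x\in S_k} g_i(x)\,W^k(x). \tag{6}$$

The nearly binding rows are

$$I_k=\{\,i \mid a_i^k>-\epsilon\,\}. \tag{7}$$

Next find a maximizer $y_k$ over $X$ of a penalty function involving only these constraints,

$$Q_k(f(x))-\sum_{i\in I_k}P_k(g_i(x)). \tag{8}$$

The set $S_{k+1}$ consists of $x^0$, $y_k$ and the points whose columns are basic, so it has at most $m+3$ elements. Our $I_k$ and $y_k$ are called $I_{k+1}$ and $x^{\ell(k+1)}$ in [7]. As in [7], the maximizers are assumed to exist, so that the iteration continues indefinitely.

Murphy requires the penalty function to be *appropriate*, meaning that limits of its maximizers solve the problem being penalized. On a subsequence where $I_k$ is a fixed set $I$, that problem is to maximize $f$ over $X$ subject to $g_i\le0$ for $i\in I$. It is a relaxation of NLP, so its value is at least $f^*$. We need only the following part of his assumption.

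**Condition P.** If $y_k\to\bar y$ along a subsequence on which $I_k=I$, then

$$g_i(\bar y)\le 0\ \text{ for } i\in I,\qquad\text{and}\qquad f(\bar y)\ge f^*. \tag{9}$$

## Comments on the Algorithm

The only earlier proof of the theorem that we know is Murphy's. It selects a subsequence with seven properties, follows the columns as they are reindexed, and builds two limiting linear programs. Bounds on the dual solutions and a continuity theorem of Hoffman and Karp [5] identify the values of these programs. In the second program, Murphy then mixes the old solution with the new column; see (53)–(55) of [7].

We keep that last idea. The two-term mixture is feasible in the limit, but it may be infeasible at a finite iteration, because $y_k$ can violate a binding row slightly. A much smaller amount of the column of $x^0$ absorbs the violation. The comparison can then be made in RM itself, and all the preceding constructions become unnecessary.

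Restoring feasibility by moving toward a strictly feasible point is a standard device; see Robinson [10]. The use of nearly binding constraints to keep steps from shrinking to zero is familiar from Zoutendijk [12]. For related algorithms, see Murphy [8] on column dropping in Generalized Programming, O'Neill and Widhelm [9] on penalty functions in Lagrangian column generation, and Larsson, Migdalas and Patriksson [6] on a general column generation scheme. No result of these works is used below.

Condition P is a hypothesis of the theorem. For completeness we verify it for the five penalty functions listed in [7], so that nothing has to be quoted from penalty theory. Four of them have $Q_k(f)=f$ and

$$P_k(u)=-r_k/u,\qquad 0<r_k\to0 \quad\text{(Carroll [1])}, \tag{10}$$

$$P_k(u)=-r_k\ln(-u),\qquad 0<r_k\to0 \quad\text{(Frisch [4])}, \tag{11}$$

$$P_k(u)=r_k\max(0,u)^2,\qquad 0<r_k\to\infty \quad\text{(Zangwill [11])}, \tag{12}$$

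$$P_k(u)=e^{r_ku}/s_k,\qquad 1\le s_k\le r_k\to\infty \quad\text{(Murphy [7])}. \tag{13}$$

In (10) and (11), $P_k(u)=+\infty$ for $u\ge0$. In each case, if $u_k\to u\in\mathbb R$, then

$$\liminf P_k(u_k)\ge0,\qquad P_k(u_k)\to0\ \text{ if } u<0,\qquad P_k(u_k)\to+\infty\ \text{ if } u>0. \tag{14}$$

For $0<\theta\le1$ the point $z=(1-\theta)x^*+\theta x^0$ is strictly feasible, and so belongs to $X$. Along a subsequence as in Condition P, the choice of $y_k$ gives

$$f(y_k)-f(z)\ \ge\ \sum_{i\in I}P_k(g_i(y_k))-\sum_{i\in I}P_k(g_i(z)). \tag{15}$$

The left side tends to $f(\bar y)-f(z)$. By (14), the right side has nonnegative lower limit, and it would tend to $+\infty$ if $g_i(\bar y)>0$ for some $i\in I$. Thus $g_i(\bar y)\le 0$ for $i\in I$, and $f(\bar y)\ge f(z)$. Letting $\theta\to0$ gives (9).

The fifth function is that of Fiacco and McCormick [3],

$$\frac{1}{f(y_{k-1})-f(x)}+\sum_{i\in I_k}\frac1{g_i(x)},\qquad y_{-1}=x^0. \tag{16}$$

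It is maximized over the points of $X$ at which every denominator is negative. This set can be empty, so here the assumption that the maximizers exist is a real restriction. When they exist, $f(y_k)$ increases to a finite limit $b$. Hence the first term of (16) at $y_k$ tends to $-\infty$, and so does the maximum value. If $b<f^*$, take $z$ as above with $f(z)>b$. The value of (16) at $z$ is then at least $1/(b-f(z))+\sum_{i=1}^m 1/g_i(z)$ for every $k$, a contradiction. Therefore $f(\bar y)=b\ge f^*$. The rest of (9) follows from $g_i(y_k)<0$ for $i\in I_k$.

## Proof of Convergence

Convexity of $g_i$ shows that $x_k$ is feasible in NLP, and concavity of $f$ then bounds $v_k$:

$$g_i(x_k)\le a_i^k\le0,\qquad v_k\le f(x_k)\le f^*. \tag{17}$$

The columns used by $W^k$ are retained, so $v_{k+1}\ge v_k$. Thus $v_k$ has a limit $v\le f^*$.

**Theorem.** Let NLP, $X$ and $x^0$ satisfy the assumptions following (2), and let the algorithm generate an infinite sequence satisfying Condition P. Then $v_k\uparrow f^*$ and $f(x_k)\to f^*$. The sequence $x_k$ has limit points, and each of them solves NLP.

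**Proof.** There are finitely many index sets and $X$ is compact, so we can take a subsequence on which $I_k=I$ and $y_k\to\bar y$. Let $t>0$ be small enough that $t\,g_i(\bar y)<\epsilon$ for all $i$.

Add to $W^k$ a weight $t$ on $y_k$ and a weight $t^2$ on $x^0$. By (7), (9) and (17), the resulting row values satisfy, along the subsequence,

$$\limsup\ \bigl[a_i^k+t\,g_i(y_k)+t^2g_i(x^0)\bigr]\ \le\
\begin{cases}
t^2g_i(x^0)<0 & \text{for } i\in I,\\[2pt]
-\epsilon+t\,g_i(\bar y)<0 & \text{for } i\notin I.
\end{cases} \tag{18}$$

So for large $k$ in the subsequence these weights, divided by their sum $1+t+t^2$, are feasible in RM at iteration $k+1$. Hence

$$(1+t+t^2)\,v_{k+1}\ \ge\ v_k+t\,f(y_k)+t^2f(x^0). \tag{19}$$

Let $k\to\infty$ along the subsequence, subtract $v$, and divide by $t$:

$$(1+t)\,v\ \ge\ f(\bar y)+t\,f(x^0). \tag{20}$$

Letting $t\to0$ gives $v\ge f(\bar y)\ge f^*$. Thus $v=f^*$, and $f(x_k)\to f^*$ by (17). The points $x_k$ lie in the compact feasible region, so limit points exist, and each is feasible with value $f^*$. ∎

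The point $\hat x$ in Theorem 3 of [7] is a limit point of $x_k$, so that theorem follows. Of the column dropping rule we used only that $S_{k+1}$ contains $x^0$, $y_k$ and the points of positive weight in $W^k$.

Murphy's conclusions about the relaxed problems also follow. Suppose that $I_k=I$, $y_k\to\bar y$ and $x_k\to\hat x$ along a subsequence. Then $\hat x$ solves NLP, and $g_i(\hat x)\le-\epsilon$ for $i\notin I$ by (7) and (17). No point satisfying the constraints in $I$ can have value above $f^*$, since a short step from $\hat x$ toward it would be feasible in NLP and would increase $f$. The relaxed problem therefore has value $f^*$. By (9) it is solved by $\bar y$ as well as by $\hat x$, and so $f=f^*$ on the segment joining them. If $f$ is strictly concave, then $\bar y=\hat x=x^*$, and by compactness both full sequences $x_k$ and $y_k$ converge to $x^*$.

Finally, the same construction bounds the progress made at each iteration. Fix $t>0$ with $t\,g_i\le\epsilon$ on $X$ for all $i$. Let $\delta_k$ be the least nonnegative number with $g_i(y_k)+\delta_kg_i(x^0)\le0$ for $i\in I_k$. With the weight $t\delta_k$ in place of $t^2$, every row value is nonpositive for every $k$, so (19) holds with this replacement. In terms of the gap $e_k=f^*-v_k\ge0$, it yields

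$$(1+t)\,e_{k+1}\ \le\ e_k+t\,\bigl[f^*-f(y_k)+\delta_k\,e_0\bigr]. \tag{21}$$

Thus the gap contracts by the fixed factor $1/(1+t)$, apart from terms measuring the objective error and the infeasibility of the penalty maximizer.
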